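# On the limits of power series and Padé approximations for a Markovian two-class retrial system with weighted fair orbit queues

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the mean orbit lengths of a retrial system with two *weighted fair* orbit queues can be recovered from their expansions in the weight $\xi$. We assume single Poisson arrivals and exponential service times. We find all non-real singularities of the means in closed form, and with them the exact radii of convergence at $\xi=0$ and $\xi=1$. Both radii can be arbitrarily small in the same system. When an explicit constant is below $1/4$, as it is in a numerical example from the literature, the two-point Padé approximants of order $M$ diverge exponentially if their denominators have degree $o(M)$. At every load there are systems whose diagonal Padé approximants at $0$ converge in measure to an explicit *wrong* function, on all of $[0,1]$ except an arbitrarily short initial interval. Finally, rational functions of a fixed degree cannot approximate the means within a constant factor for all systems of a given load.

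**Keywords** Weighted fair orbit queues, Power series approximation, Radius of convergence, Padé approximants, Generalized processor sharing.

## 1 Introduction

In this paper we ask how much the two priority regimes of a two-class retrial system reveal about the regimes between them. Blocked jobs of type $k$ wait in orbit queue $k$, $k=1,2$. When both orbits are non-empty they re-transmit at rates $\xi\mu_1^*$ and $(1-\xi)\mu_2^*$. An orbit that is the only non-empty one uses its full rate $\mu_k^*$.

Dimitriou [1] expanded the stationary generating functions of this system in powers of $\xi$. He observed that the truncated series for the mean orbit lengths lose accuracy away from $\xi=0$ and $\xi=1$, and reported numerical evidence that Padé approximants restore it on the whole interval. We determine the range of the series exactly, and prove that Padé approximants can fail even as their order tends to infinity.

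**Applications.** The orbits represent relay nodes that share a wireless channel, and $\xi$ is a design parameter. Choosing it requires the mean orbit lengths at intermediate weights. Our formulas tell in advance, from the input rates, at which weights additional terms of the series will help.

**Contribution and related work.** The power series approximation (PSA) in the weight is due to Walraevens, van Leeuwaarden and Boxma [4], who combined it with Padé approximation for a slotted generalized processor sharing (GPS) queue. It was carried over to retrial systems in [1] and to modulated walks in [3]. The analyticity argument in [1, 4] uses the implicit function theorem and does not locate any singularity. For a fixed real weight, solutions by boundary value problems are known for coupled processors [5, 6], GPS queues [7] and coupled orbits [2]. Our contour integral in Lemma 3 is of that classical type, and separates the kernel as in [6]. What is new is its continuation in the weight. We know of no earlier determination of the exact radius, even for the Markovian GPS queue.

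We treat single arrivals and exponential service times throughout. This is a special case of every model in [1], so the negative results limit those models too. We prove the following.

1. The means have four non-real singularities, or two if $\mu_1^*=\mu_2^*$. They are explicit logarithmic branch points, and they give both radii of convergence (Theorems 1 and 2).
2. Let $R$ be the least value of $|\xi(1-\xi)|$ at these points. If $R>1/4$, polynomial interpolation of the two series converges on $[0,1]$. If $R<1/4$, two-point approximants of order $M$ need denominators of degree proportional to $M$ (Theorem 3). In particular, the scheme used in [1] diverges on the single-arrival example of [1].
3. Under an explicit condition, which can be met at every load, the diagonal Padé approximants at $0$ converge in measure to a wrong function on an interval ending at $1$ (Theorem 4).
4. At fixed class loads, the degree needed by any rational approximation within a constant factor grows at least like the squared logarithm of the ratio of the effective retrial rates (Theorem 5).

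That rows of a Padé table cannot pass a branch point is a classical theme [10], and part (iii) of Theorem 3 follows Walsh [11]. Theorem 4 uses a theorem of Stahl [12]. Theorem 5 uses Newman's method for $|x|$ [16].

Section 2 reduces the model to a GPS queue. Sections 3 and 4 treat real and complex weights, respectively. Section 5 deals with rational approximation, and Section 6 evaluates two examples.

## 2 The model

Jobs of type $k$ arrive in independent Poisson streams of rate $\lambda_k>0$, and $\lambda=\lambda_1+\lambda_2$. There is one server and no waiting room. Service times are exponential with rate $\mu$, and retrial times are exponential with the rates given above. Put

$$
\nu_k=\frac{\mu\mu_k^*}{\lambda+\mu_k^*},\quad \rho_k=\frac{\lambda_k}{\nu_k},\quad \rho=\rho_1+\rho_2,\quad d=\nu_1-\nu_2,\quad \sigma=\frac{\lambda+\mu_1^*}{\lambda+\mu_2^*}.
$$

We call $\nu_k$ the effective retrial rates, and assume the stability condition $\rho<1$. All values $\nu_1>\nu_2>0$ and $\sigma>1$ can occur: take $\mu=\nu_1+d/(\sigma-1)$ and $\mu_k^*=\lambda\nu_k/(\mu-\nu_k)$.

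Let $E_k(\xi)$ be the stationary mean length of orbit $k$. By its PSA we mean its Taylor series at $0$ or at $1$. Define a second weight $\beta$ by

$$
\frac{\beta}{1-\beta}=\sigma\,\frac{\xi}{1-\xi},\qquad \bar\beta:=1-\beta. \tag{1}
$$

Observe the orbits only while the server is busy. If the current retrial rates are $r_1,r_2$, a service completion is followed by a retrial from orbit $k$ with probability $r_k/(\lambda+r_1+r_2)$. The observed chain $(Q_1,Q_2)$ is therefore a GPS queue. Its departure rates are $\beta\nu_1$ and $\bar\beta\nu_2$ when both queues are non-empty, and $\nu_k$ when only queue $k$ is.

Let $\pi$ be its stationary law, $H(x,y)$ the generating function, and $m_k(\beta)=E(Q_k)$. The $m_k$ are holomorphic near $[0,1]$; see Appendix A. Put $h_1(x)=H(x,0)-\pi_{00}$, $h_2(y)=H(0,y)-\pi_{00}$, and

$$
s_1=\nu_1(x^{-1}-1),\quad s_2=\nu_2(y^{-1}-1),\quad k_1=s_1(\beta-\rho_1x),\quad k_2=s_2(\bar\beta-\rho_2y).
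$$

The balance equations give

$$
(k_1+k_2)H=(s_2-s_1)\,[\bar\beta h_1(x)-\beta h_2(y)]+(\beta s_1+\bar\beta s_2)\pi_{00}. \tag{2}
$$

**Lemma 1.** *We have $\pi_{00}=1-\rho$. With $a_1=1-(1-\rho)\nu_2/\mu\in(\rho,1)$,*

$$
\sum_{k=1}^2\frac1{\nu_k}\Big(m_k-\frac{\rho_k}{1-\rho}\Big)=0, \tag{3}
$$

$$
(\bar\beta-\rho_2)m_2=\rho_2-\beta h_2'(1), \tag{4}
$$

$$
E_1=a_1m_1-\frac{\rho_1d}{\mu}=a_1\Big(m_1-\frac{\rho_1}{1-\rho}\Big)+\frac{\rho_1}{1-\rho}-\frac{\lambda_1}{\mu}. \tag{5}
$$

*The same identities hold with the classes interchanged.*

*Proof.* For $s_1=s_2=s>0$, equation (2) reads $(1-\rho_1x-\rho_2y)H=\pi_{00}$. Its value and derivative at $s=0$ give $\pi_{00}$ and (3). For (4), put $x=1$ in (2), divide by $s_2$, and differentiate at $y=1$.

Let $D=D_{ij}$ be the total departure rate of the GPS queue in state $(i,j)$. In the retrial system, the balance equation of an idle state shows that its probability is $(\mu-D_{ij})/\lambda$ times that of the corresponding busy state. Since $E(D)=\lambda$, the orbits are in state $(i,j)$ with probability $\pi_{ij}[1+(\lambda-D_{ij})/\mu]$.

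On $\{Q_1>0\}$ we have $D=\nu_2+d\phi$, where $\phi$ is the share of queue 1. Level crossing gives $E(Q_1\phi)=\rho_1(m_1+1)$. Hence $E_1=m_1+[(\lambda-\nu_2)m_1-d\rho_1(m_1+1)]/\mu$, which is (5). ∎

Thus $E_1,E_2,m_1,m_2$ are non-constant affine functions of one another, with coefficients independent of the weight. It suffices to study $m_2$.

## 3 The case of real weights

### 3.1 Analysis of the kernel

We describe the zeros of the kernel by $k_1=w$, $k_2=-w$. With $c_1=\lambda_1+\beta\nu_1$ and $c_2=\lambda_2+\bar\beta\nu_2$, these equations are

$$
\lambda_1x^2-(c_1+w)x+\beta\nu_1=0,\qquad \lambda_2y^2-(c_2-w)y+\bar\beta\nu_2=0. \tag{6}
$$

Their discriminants are

$$
P_1(w)=(c_1+w)^2-4\lambda_1\nu_1\beta,\qquad P_2(w)=(c_2-w)^2-4\lambda_2\nu_2\bar\beta .
$$

Let $I_k$ be the segment joining the zeros of $P_k$. For complex $\beta\neq0,1$, let $X(w)$ and $Y(w)$ be the roots of smaller modulus, and let $X'(w)$ be the other $x$-root. The $x$-roots are holomorphic off $I_1$, the root $Y$ is holomorphic off $I_2$, and

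$$
|X|^2\le|\beta|/\rho_1\le|X'|^2,\qquad |Y|^2\le|\bar\beta|/\rho_2, \tag{7}
$$

with equality exactly on the respective segments.

On the solutions of (6) with $w\ne0$, define

$$
F(x,y)=\frac{s_2}{s_2-s_1}=\frac{\beta-\rho_1x}{1-\rho_1x-\rho_2y}.
$$

At a pole of $F$ we have $s_1=s_2=-\theta$, where

$$
\frac{\lambda_1}{\nu_1-\theta}+\frac{\lambda_2}{\nu_2-\theta}=1. \tag{8}
$$

This equation has one root $\theta_1$ in $(0,\min(\nu_1,\nu_2))$. If $d\neq0$, it has a second root $\theta_2$ strictly between $\nu_1$ and $\nu_2$. Put $\theta_0=0$ and

$$
x_j=\frac{\nu_1}{\nu_1-\theta_j},\qquad y_j=\frac{\nu_2}{\nu_2-\theta_j},\qquad w_j=\theta_j(\rho_1x_j-\beta).
$$

The pair $(x_j,y_j)$ solves (6) at $w=w_j$, so

$$
P_1(w_j)=(\lambda_1x_j-\beta\nu_1/x_j)^2,\qquad P_2(w_j)=(\lambda_2y_j-\bar\beta\nu_2/y_j)^2. \tag{9}
$$

We call the $w_j$ and the four zeros of $P_1P_2$ the *marked points*. Let $Z$ be the set of $\beta\in\mathbb C$ at which two marked points coincide.

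Finally, put $\kappa_k=\lambda_k/(\nu_k-\theta_1)$, so that $\kappa_1+\kappa_2=1$, and

$$
\epsilon_\pm=\frac{\theta_1^2}{\big(\sqrt{\nu_2(\nu_1-\theta_1)}\pm\sqrt{\nu_1(\nu_2-\theta_1)}\big)^2},\qquad
\beta_\pm=\Big(\sqrt{\kappa_1(1+\epsilon_\pm)}+i\sqrt{\kappa_2\epsilon_\pm}\Big)^2. \tag{10}
$$

If $d=0$, all objects built from $\theta_2$ or $\epsilon_-$ are omitted. We have

$$
|\beta_\pm|=\kappa_1+\epsilon_\pm,\qquad |1-\beta_\pm|=\kappa_2+\epsilon_\pm, \tag{11}
$$

and, for $d\ne0$,

$$
\epsilon_+<\epsilon_-=d^{-2}\big(\sqrt{\nu_2(\nu_1-\theta_1)}+\sqrt{\nu_1(\nu_2-\theta_1)}\big)^2. \tag{12}
$$

Let $\xi_\pm$ correspond to $\beta_\pm$ under (1). In either variable, we call these points and their conjugates the *critical weights*.

**Lemma 2.** *The set $Z$ is finite, and its non-real points are the critical weights. At a critical weight, the only coincidence is between one zero $e_1$ of $P_1$ and one zero $e_2$ of $P_2$, and $e_2-e_1$ has a simple zero there. At all other $\beta\ne0,1$, the zeros of $P_1P_2$ are distinct.*

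*Proof.* The zeros of $P_1$ coincide only at $\beta=0$, and those of $P_2$ only at $\beta=1$. The $w_j$ are real affine functions of $\beta$ with distinct slopes. Together with (9), this shows that coincidences involving a $w_j$ occur at finitely many $\beta$, all real.

The remaining differences of marked points are the four numbers

$$
(\sqrt{\beta\nu_1}\pm\sqrt{\lambda_1})^2+(\sqrt{\bar\beta\nu_2}\pm\sqrt{\lambda_2})^2 .
$$

Their product $\Delta(\beta)$ is a polynomial with $\Delta(0)>0$. Its degree is at most four, and at most two if $d=0$.

For $d\neq0$, let the real numbers $C,S$ solve

$$
C\sqrt{\nu_1}+S\sqrt{\nu_2}=\sqrt{\nu_1-\theta_1},\qquad S\sqrt{\nu_1}+C\sqrt{\nu_2}=\pm\sqrt{\nu_2-\theta_1}.
$$

Then $C^2-S^2=1$ and $S^2=\epsilon_\pm$. The squares of $C\sqrt{\kappa_1}+iS\sqrt{\kappa_2}$ and $C\sqrt{\kappa_2}-iS\sqrt{\kappa_1}$ sum to one, so we may take these numbers as $\sqrt\beta$ and $\sqrt{\bar\beta}$. They satisfy

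$$
\sqrt{\beta\nu_1}+i\sqrt{\bar\beta\nu_2}=\sqrt{\lambda_1}\pm i\sqrt{\lambda_2}.
$$

Hence $\Delta(\beta_\pm)=0$. For $d=0$, the equality $\Delta(\beta_+)=0$ follows by continuity. The critical weights are non-real, and they are distinct by (11) and (12). So they are all the zeros of $\Delta$, and each is simple. ∎

### 3.2 Reduction to a contour integral

Write $\langle g\rangle_k=\frac1{2\pi i}\oint g(w)w^{-2}dw$, taken over a positively oriented loop sufficiently close to $I_k$.

**Lemma 3.** *For $0<\beta<\rho_1$,*

$$
m_2=\frac{\rho_2}{\bar\beta-\rho_2}+(1-\rho)\nu_2\,\langle F(X,Y)\rangle_2. \tag{13}
$$

*Proof.* Here $I_1\subset(-\infty,0)$ and $I_2\subset(0,\infty)$. By (7) we have $|X|<1$ and

$$
|\rho_1X+\rho_2Y|\le\sqrt{\beta\rho_1}+\sqrt{\bar\beta\rho_2}\le\sqrt\rho<1. \tag{14}
$$

The function $Y$ is the moment generating function of the busy period of a stable M/M/1 queue with rates $\lambda_2$ and $\bar\beta\nu_2$. So $|Y|<1$ for $\operatorname{Re}w<0$. At $w=0$ it has value $1$ and derivative $1/(\nu_2(\bar\beta-\rho_2))$.

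For $\operatorname{Re}w<0$ and $w\notin I_1$, equation (2) gives

$$
g(w):=\beta h_2(Y)=\bar\beta h_1(X)+(1-\rho)\big(F(X,Y)-\beta\big).
$$

The first expression is holomorphic in the left half-plane, and the second off $I_1\cup I_2$. Thus $g$ is holomorphic off $I_2$, and it is bounded. Since $h_1(X)$ is holomorphic near $I_2$, Cauchy's formula gives

$$
g'(0)=-\langle g\rangle_2=-(1-\rho)\langle F(X,Y)\rangle_2.
$$

Now apply (4). ∎

For $d\neq0$ define

$$
T(\beta)=\frac{(\beta-\rho_1x_2^2)(\bar\beta-\rho_2y_2^2)}{\theta_2(1-\rho_1x_2^2-\rho_2y_2^2)(\beta-\rho_1x_2)^2}.
$$

The constant in the denominator is non-zero, because one of $\rho_1x_2$ and $\rho_2y_2$ exceeds $1$. The function $T$ is unchanged when the classes are interchanged.

**Lemma 4.** *(i) The functions $m_k$ continue holomorphically along the whole real line.*

*(ii) Let $d>0$. The continuation of $m_2$ along the negative axis is holomorphic at $\beta=\infty$. Continued through $\infty$ and down the positive axis, it equals*

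$$
\widetilde m_2(\beta)=\nu_2\left[\frac{m_1(\beta)}{\nu_1}+\frac{\rho_2/\nu_2+(1-\rho_2)/\nu_1}{\bar\beta-\rho_2}-(1-\rho)T(\beta)\right], \tag{15}
$$

*where $m_1$ is the function in (i).*

*Proof.* (i) For all real $\beta<\rho_1$ we have $I_2\subset(0,\infty)$, and $P_1>0$ on $I_2$. Near $I_2$ put $X_0=(c_1+w-\sqrt{P_1})/(2\lambda_1)$, with the root positive on $I_2$. This equals $X$ for $0<\beta<\rho_1$. With $X_0$ in place of $X$, formula (13) continues $m_2$ to the left for as long as $1-\rho_1X_0-\rho_2Y$ has no zero on $I_2$.

By (14) there is no such zero for $0\le\beta<\rho_1$. For $\beta<0$ we have $X_0<0$, so a zero requires $(X_0,Y)=(x_j,y_j)$ with $x_j<0$. This forces $d<0$ and $j=2$. By (7) it also forces $\beta=\beta^\circ:=1-\rho_2y_2^2$. Note that then $\beta^\circ<\rho_1x_2<0$.

Suppose $d<0$. Near $\beta^\circ$, keep the loop fixed; the resulting integral is holomorphic in $\beta$. The loop encloses $w_2$, and $Y(w_2)=y_2$ for $\beta<\beta^\circ$ but not for $\beta>\beta^\circ$. Thus for $\beta<\beta^\circ$ we must add to the bracket in (13) the residue of $F/w^2$ at $w_2$. Since

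$$
\frac{dw}{ds_1}=\beta-\rho_1x^2,\qquad \frac{dw}{ds_2}=-(\bar\beta-\rho_2y^2), \tag{16}
$$

this residue is $T(\beta)$. It has no pole on $(-\infty,\beta^\circ]$.

So $m_2$ continues along the negative axis in every case. Interchanging the classes and using (3) covers $\beta>1$, and Appendix A covers $[0,1]$.

(ii) For large complex $\beta$, the segment $I_k$ lies within $O(|\beta|^{1/2})$ of $-\nu_k\beta$, while $w_j=-\theta_j\beta+O(1)$. The brackets can therefore be computed on fixed small circles about $-\nu_k$ in the variable $w/\beta$. They are holomorphic for large $|\beta|$.

For large negative $\beta$ we have $c_1+w<0$ on $I_2$, so $X_0=X'$ and

$$
m_2=\frac{\rho_2}{\bar\beta-\rho_2}+(1-\rho)\nu_2\langle F(X',Y)\rangle_2. \tag{17}
$$

On the circle, $X'$ has exact order $|\beta|$, so $F(X',Y)$ is bounded. Hence (17) is holomorphic at $\infty$.

Interchanging the classes replaces $w$ by $-w$ and $F$ by $1-F$. So for large positive $\beta$, the proof of (i) gives

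$$
m_1=\frac{\rho_1}{\beta-\rho_1}+(1-\rho)\nu_1\big[\langle F(X,Y)\rangle_1+T\big]. \tag{18}
$$

We compare the two brackets for large $|\beta|$. By (7), $X'$ never equals an $x_j$. So $F(X',Y)$ is holomorphic off $I_1\cup I_2$, and it is bounded at $w=\infty$. At $w=0$ we have $(X',Y)=(\beta/\rho_1,1)$, and (16) gives the derivative of $F(X',Y)$ there. Also, $F(X,Y)+F(X',Y)$ is holomorphic across $I_1$. The residue theorem now yields

$$
\langle F(X',Y)\rangle_2=\langle F(X,Y)\rangle_1+\frac{\beta}{\nu_1(\beta-\rho_1)(\bar\beta-\rho_2)}.
$$

Substituting this and (18) in (17) gives (15). ∎

## 4 The case of complex weights

### 4.1 Main result

Let $\mathcal E_\beta$ be the elliptic curve $v^2=P_1(w)P_2(w)$. An arc between two zeros of $P_1P_2$ lifts to a cycle on $\mathcal E_\beta$. If two arcs have exactly one endpoint in common, their lifts have odd intersection number: they cross once over that endpoint, and in pairs elsewhere.

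We use the Picard–Lefschetz formula [8]. When two nearby zeros make a positive half-turn about each other, every cycle $c$ becomes $c+(c\cdot\delta)\delta$. Here $\delta$, the *vanishing cycle*, is the lift of the segment between the two zeros, and the sign of the intersection product is fixed once and for all.

**Theorem 1.** *The functions $m_k$ continue holomorphically along every path in $\mathbb C\setminus Z$. Near each critical weight $\xi_*$, every branch of $E_k$ has the form*

$$
A(\xi)+B(\xi)\log(\xi-\xi_*), \tag{19}
$$

*where $A$ and $B$ are holomorphic at $\xi_*$, and $B$ has a zero of order exactly two there. There are no other non-real singularities.*

*Proof.* Write

$$
F/w^2=F_0+F_1\sqrt{P_1}+F_2\sqrt{P_2}+F_3\sqrt{P_1}\sqrt{P_2},
$$

where the $F_i$ are rational in $(w,\beta)$. For $\beta\ne0,1$, their finite poles in $w$ lie among the $w_j$.

Let $s_k,s_k'$ be the two determinations of $s_k$, and let $\Pi$ be the product of the four determinations of $s_2-s_1$. The alternating sum of the four determinations of $F$ is

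$$
(s_1-s_1')(s_2-s_2')(s_1s_1'-s_2s_2')/\Pi .
$$

By (6),

$$
s_1s_1'=-\frac{w\nu_1}{\beta},\quad s_2s_2'=\frac{w\nu_2}{\bar\beta},\quad (s_1-s_1')^2=\frac{P_1}{\beta^2},\quad (s_2-s_2')^2=\frac{P_2}{\bar\beta^2}.
$$

Hence

$$
F_3=\pm\frac{\bar\beta\nu_1+\beta\nu_2}{4\beta^2\bar\beta^2\,w\,\Pi}. \tag{20}
$$

For non-real $\beta$, this is finite and non-zero at every $w$ other than the $w_j$.

Insert the decomposition in (13), for $\beta$ in a small interval of $(0,\rho_1)\setminus Z$. The first two terms contribute nothing. The third is evaluated by residues at the $w_j$ and at $\infty$. By (9), it gives a rational function of $\beta$ with real poles. Therefore

$$
m_2=r(\beta)+\frac{(1-\rho)\nu_2}{2\pi i}\oint_\gamma\varpi,\qquad \varpi=F_3\,v\,dw, \tag{21}
$$

where $r$ is rational with real poles and $\gamma$ is the lift of $I_2$.

Along a path in $\mathbb C\setminus Z$ the marked points stay distinct. An isotopy of the $w$-plane follows them and carries any cycle along, away from the poles of $\varpi$. This continues (21). Throughout, $\gamma$ remains the lift of an arc joining the two zeros of $P_2$.

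Now let $\beta$ be near a critical weight $\beta_*$, and let $\delta$ be the lift of $[e_1,e_2]$. The period $\oint_\delta\varpi$ is holomorphic at $\beta_*$. By Lemma 2 and (20), it is asymptotic to a non-zero multiple of $(e_2-e_1)^2$. It thus has a zero of order exactly two.

One circuit about $\beta_*$ gives $e_1$ and $e_2$ a full turn, and so adds $2(c\cdot\delta)\delta$ to a cycle $c$. Consequently

$$
\oint_c\varpi-\frac{c\cdot\delta}{\pi i}\,\log(\beta-\beta_*)\oint_\delta\varpi \tag{22}
$$

is single-valued near $\beta_*$. It is also bounded, since within a sector at $\beta_*$ the cycle $c$ can be kept of bounded length and away from the poles. So (22) is holomorphic at $\beta_*$.

The arcs under $\gamma$ and $\delta$ share exactly one endpoint, namely $e_2$. Hence $\gamma\cdot\delta$ is odd on every branch, and (19) follows from (21) and Lemma 1. The last assertion follows from Lemma 2. ∎

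The next lemma is needed only for Theorem 4.

**Lemma 5.** *No branch of $m_2$ returns to itself along a simple loop in $\mathbb C\setminus Z$ that encloses exactly one or two critical weights, and neither $0$ nor $1$.*

*Proof.* Suppose there are two, with vanishing cycles $\delta$ and $\delta'$. The other enclosed points of $Z$ act trivially on $H_1(\mathcal E_\beta)$, by Lemma 2. If the loop fixed the class of $\gamma$, we would have

$$
\gamma+2(\gamma\cdot\delta)\delta=\gamma-2(\gamma\cdot\delta')\delta'.
$$

Intersecting with $\gamma$ gives $(\gamma\cdot\delta)^2+(\gamma\cdot\delta')^2=0$. This is impossible, as both numbers are odd. For one critical weight, omit $\delta'$. So $m_2$ changes by a non-zero multiple of $\oint_c\varpi$, where $c\neq0$ in $H_1(\mathcal E_\beta)$.

It remains to show that such a period is not identically zero. Continue it to a point near $\beta=0$, and let $\gamma_0$ be the lift of $I_1$ there. Fix a path from this point to a critical weight, with vanishing cycle $\delta''$. Then $\gamma_0\cdot\delta''$ is odd.

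If $c\cdot\delta''\ne0$, the period has a logarithmic term by (22). Otherwise $c\cdot\gamma_0\neq0$, because $\gamma_0$ and $\delta''$ span the rational homology. One circuit about $0$ then turns $c$ into $c+(c\cdot\gamma_0)\gamma_0$, to which the first case applies. ∎

We shall repeatedly use the following consequence of Theorem 1.

**Continuation principle.** Let $\Omega$ be a simply connected domain on the sphere that is symmetric about the real axis, contains $0$ or $1$, and contains no critical weight. The real axis cuts $\Omega$ along one arc into two simply connected halves. By the monodromy theorem, if $E_k$ continues holomorphically (or meromorphically) along that arc, then it does so in all of $\Omega$.

**Theorem 2.** *For $k=1,2$, the PSA of $E_k$ at $0$ and at $1$ have radii of convergence*

$$
R_0=\min_\pm|\xi_\pm|,\qquad R_1=\min_\pm|1-\xi_\pm|.
$$

*The coefficients $v_{k,n}$ at $0$ satisfy $0<\limsup_n n^3R_0^n|v_{k,n}|<\infty$, and likewise at $1$.*

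*Proof.* By symmetry we may assume $d\ge0$. If $d=0$, then $\xi=\beta$, and $E_k$ is holomorphic along the real line by Lemma 4.

Let $d>0$, so that $\sigma>1$. Positive $\xi$ correspond to $0<\beta<\sigma/(\sigma-1)$. As $\xi$ decreases from $0$ to $-\infty$, the weight $\beta$ runs along the negative axis, through $\infty$, and down to $\sigma/(\sigma-1)$. By Lemma 4, the only possible singularity on the real $\xi$-line is a pole $\xi^\dagger<0$, at $\beta=\rho_1x_2$. We claim that if it is present, then

$$
|\xi_-|<|\xi^\dagger|. \tag{23}
$$

Equation (8) gives $(\nu_1-\theta_1)(\nu_1-\theta_2)=\lambda_1d$. So $\rho_1x_2=1+\zeta$, where $\zeta=(\nu_2-\theta_1)/d$. By (12), $\epsilon_->\zeta$. Then (11) gives

$$
\Big|\frac{\beta_-}{1-\beta_-}\Big|<\frac{1+\epsilon_-}{\epsilon_-}<\frac{1+\zeta}{\zeta}=:\chi .
$$

By (1), the pole is present only if $\chi<\sigma$. In that case $|\xi_-|<\chi/(\sigma-\chi)=|\xi^\dagger|$, which is (23).

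Thus $\xi^\dagger$ lies outside both closed discs $|\xi|\le R_0$ and $|1-\xi|\le R_1$. The continuation principle shows that $E_k$ is holomorphic in each open disc. It is also holomorphic in a slightly larger disc, slit radially from the nearest critical weights.

By (19) and singularity analysis [9],

$$
v_{k,n}=n^{-3}\sum_{|\xi_*|=R_0}C_*\,\xi_*^{-n}+o(n^{-3}R_0^{-n}),\qquad C_*\neq0 .
$$

After multiplication by $R_0^n$, the sum has mean square $\sum|C_*|^2>0$ over $n$. This proves the assertions at $0$. The argument at $1$ is the same. ∎

### 4.2 Special cases

If $\mu_1^*=\mu_2^*$, then $\theta_1=\nu_1-\lambda$, and

$$
R_0=\frac{\lambda_1}{\lambda}+\frac{(1-\rho)^2}{4\rho},\qquad R_1=\frac{\lambda_2}{\lambda}+\frac{(1-\rho)^2}{4\rho}. \tag{24}
$$

The PSA at $0$ then converges on all of $[0,1]$ if and only if $(1-\rho)^2\ge4\rho_2$.

For the ordinary GPS queue with arbitrary service rates $\nu_1,\nu_2$, the proof of Theorem 2 applies in the variable $\beta$ and needs only Lemma 4(i). The radii are $\kappa_1+\epsilon_+$ and $\kappa_2+\epsilon_+$. Their sum exceeds one, so at every weight in $[0,1]$ at least one of the two series converges. With retrials this can fail.

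**Corollary 1.** *For every $\eta>0$ there is a stable retrial system with $R_0<\eta$ and $R_1<\eta$.*

*Proof.* Fix $\sigma>1+1/\eta$, $\lambda_1$, $\lambda_2$ and $\nu_1>\lambda$, and let $\nu_2\uparrow\nu_1$. Then $\beta_-\to\infty$, so $\xi_-\to-1/(\sigma-1)$. Also, $|1-\beta_+|$ tends to the second expression in (24), with $\rho=\lambda/\nu_1$. This limit is as small as we like if $\lambda_2/\lambda$ and $1-\lambda/\nu_1$ are small enough. Hence so is $|1-\xi_+|$. ∎

## 5 Rational approximation of the performance metrics

### 5.1 The case of two-point approximants

Let $p$ and $q\not\equiv0$ be polynomials. Call $p/q$ an *approximant of order $M$* if $\deg p\le2M+1$ and $qE_k-p$ vanishes to order $M+1$ at both $0$ and $1$. This includes the two-point Padé approximants $[L/N]$ with $L+N=2M+1$; see [1, Section 8.1] and [3, Section 4.1]. Put

$$
\omega(\xi)=\xi(1-\xi),\qquad R=\min_\pm|\omega(\xi_\pm)| .
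$$

**Theorem 3.** *(i) If $R>1/4$, the approximants with $q=1$ converge to $E_k$ uniformly and geometrically on $[0,1]$.*

*(ii) Let $R<1/4$. Let $J\subset(0,1)$ be a closed interval of positive length, and let $1<\alpha<\min_J\omega/R$. There is $c>0$ such that, for all large $M$, every approximant of order $M$ with $\deg q\le cM$ satisfies*

$$
\sup_J|p/q|>\alpha^M .
$$

*(iii) For every stable system there are approximants with $\deg q=O(M)$ that converge to $E_k$ uniformly and geometrically on $[0,1]$.*

*Proof.* Put $n=M+1$. By (23), a pole of $E_k$ on the real line can lie only where $|\omega|>R$.

We begin with (i) and (iii). Take $q=q_0^n$ for a polynomial $q_0$, and let $p$ be the Hermite interpolant of $qE_k$. Let $\Gamma$ be a smooth curve around $[0,1]$, with $E_k$ holomorphic on and inside it. Hermite's formula gives

$$
E_k(\xi)-\frac{p(\xi)}{q(\xi)}=\Big(\frac{\omega(\xi)}{q_0(\xi)}\Big)^n\frac1{2\pi i}\oint_\Gamma\Big(\frac{q_0(t)}{\omega(t)}\Big)^n\frac{E_k(t)\,dt}{t-\xi}.
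$$

It suffices to have $\max_{[0,1]}|\omega/q_0|<\min_\Gamma|\omega/q_0|$.

For (i), take $q_0=1$ and a level curve of $|\omega|$ at a level in $(1/4,R)$. The continuation principle permits this choice.

For (iii), let $\Gamma$ be a thin ellipse. Let $b$ be the product of two conformal maps of its interior onto the unit disc, vanishing at $0$ and at $1$ respectively. By Runge's theorem, choose $q_0$ uniformly close to the zero-free function $\omega/b$. Then $|\omega/q_0|$ is close to $|b|$, which equals $1$ on $\Gamma$ and is smaller on $[0,1]$.

We turn to (ii). Choose $R'>R$ close to $R$, with $\alpha R'<\min_J\omega$. The set $|\omega|\le R'$ consists of two ovals, each mapped conformally onto a disc by $\omega$. From each critical weight $\xi_*$ with $|\omega(\xi_*)|=R$, draw in its oval the slit

$$
\ell_*=\{t:\ \omega(t)/\omega(\xi_*)\in[1,R'/R]\}.
$$

These slits are disjoint and avoid the real axis. The germs of $E_k$ at $0$ and $1$ continue holomorphically to the slit ovals. By (19), their jumps are $\pm2\pi iB_*$, where $B_*\not\equiv0$ is holomorphic near $\xi_*$.

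Normalize $\max_{|t|\le2}|q(t)|=1$, and suppose that $|p/q|\le\alpha^M$ on $J$. All constants below are independent of $M$, $p$ and $q$.

The function $(qE_k-p)/\omega^n$ is holomorphic in the slit ovals, and $p/\omega^n$ vanishes at infinity. Cauchy's formula therefore gives, for $\xi\in J$,

$$
\frac{p(\xi)}{\omega(\xi)^n}=\Psi(\xi)+O(R'^{-n}),\qquad \Psi(\xi)=\sum_*\pm\int_{\ell_*}\frac{q(t)B_*(t)\,dt}{\omega(t)^n(\xi-t)} .
$$

So $\Psi=O(R'^{-n})$ on $J$. Moreover, $\Psi=O(R^{-n})$ outside any fixed neighbourhood of the slits.

Fix one slit. Near it, use the coordinate $z=\omega(t)/\omega(\xi_*)$, with inverse $t(z)$. Let $\Gamma$ be the curve $|z-1|=2(R'/R-1)$. For $R'$ close enough to $R$, it separates this slit from $J$ and from the other slits. The two-constants theorem gives $\eta>0$ such that $\Psi=O(R^{-n}e^{-\eta n})$ on $\Gamma$.

Put $g(z)=q(t(z))B_*(t(z))t'(z)$. Let $g^\#$ be the function whose Taylor coefficients at $1$ are the conjugates of those of $g$. Both are uniformly bounded on and inside $\Gamma$. Integrating $\Psi(\xi)g^\#(z(\xi))\,d\xi$ over $\Gamma$ yields

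$$
\int_1^{R'/R}|g(z)|^2z^{-n}\,dz=O(e^{-\eta n}).
$$

Choose a closed subarc $\ell$ of the slit on which $z\le e^{\eta/2}$ and $B_*\ne0$. Then

$$
\int_\ell|q|^2\,|dt|=O(e^{-\eta n/2}). \tag{25}
$$

On the other hand, let $N=\deg q$, and factor $q$ over its zeros $\zeta$ as

$$
q=C\prod_{|\zeta|\le3}(t-\zeta)\prod_{|\zeta|>3}(1-t/\zeta).
$$

The normalization gives $|C|\ge5^{-N}$. The average over $\ell$ of the logarithm of the modulus of each factor is bounded below, uniformly in $\zeta$. By Jensen's inequality, the integral in (25) is at least $e^{-C'(N+1)}$ for a constant $C'$. Hence $N>cM$ for some $c>0$ and all large $M$. ∎

### 5.2 The case of diagonal approximants at one point

Let $[n/n]$ be the diagonal Padé approximant of the PSA of $E_k$ at $0$. For $d>0$, let $\widetilde E_k(\xi)$ be obtained by substituting $\widetilde m_2$ from (15) for $m_2$ in the affine relations of Lemma 1.

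The function $\widetilde E_k$ is meromorphic near $[0,1]$ and has a pole where $\beta=1-\rho_2$. It therefore agrees with $E_k$ at only finitely many points of $[0,1]$.

**Theorem 4.** *Assume that $\mu_1^*>\mu_2^*$ and*

$$
\epsilon_-(1+\epsilon_-)<\kappa_1\kappa_2. \tag{26}
$$

*Then the two numbers $1/\operatorname{Re}(1/\xi_\pm)$ lie in $(0,1)$; call them $\xi'\le\xi''$. As $n\to\infty$, in Lebesgue measure,*

$$
[n/n]\to E_k\ \text{ on }[0,\xi'),\qquad [n/n]\to\widetilde E_k\ \text{ on }(\xi'',1].
$$

*For any $\rho_1,\rho_2>0$ with $\rho<1$ and any $\eta>0$, there is such a system with these loads and $\xi''<\eta$.*

We use two classical results.

(a) *Chebotarev's problem* [14]. Among the continua containing a given finite set of at least two points, exactly one has least logarithmic capacity. This continuum $\Sigma$ is a tree of finitely many analytic arcs. It lies in the convex hull of the set, and its free ends belong to the set. The Green function of its complement, with pole at infinity, has equal normal derivatives on the two sides of each open arc.

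(b) *Stahl's theorem* [12]; see also [13]. Let $\Sigma$ be a finite union of analytic arcs with connected complement and with this property of the Green function. Let $f$ be meromorphic off $\Sigma$ and holomorphic at infinity. Suppose that, outside a finite set, $f$ continues holomorphically across $\Sigma$ from each side, and that its jump does not vanish identically on any subarc. Then the diagonal Padé approximants of $f$ at infinity converge to $f$ in capacity on compact subsets of the complement of $\Sigma$.

Since we exhibit the cut, we do not need the general existence theorem for extremal domains, in whose proof Komlov [15] found a mistake.

*Proof of Theorem 4.* By (11), (12) and (26), $|\beta_\pm|^2+|1-\beta_\pm|^2<1$. Equivalently, $\operatorname{Re}(1/\beta_\pm)>1$. In the variable $u=1/\xi=1+\sigma(1/\beta-1)$, all four critical weights therefore lie in the half-plane $\operatorname{Re}u>1$.

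Let $\Sigma$ be their Chebotarev continuum in the $u$-plane. By uniqueness, it is symmetric about the real axis. It meets that axis within $[1/\xi'',1/\xi']$.

Continue $E_k$ from $u=\infty$ along the real axis in both directions. To the right of $\Sigma$ we obtain $E_k$ itself. To the left of $\Sigma$, the weight $\beta$ runs along the negative axis, through $\infty$, and down the positive axis. By Lemma 4(ii), we obtain $\widetilde E_k$ on $[1,1/\xi'')$. The continuation principle extends these values to a meromorphic function $f$ off $\Sigma$.

By Theorem 1, $f$ continues across $\Sigma$ outside a finite set. Suppose its jump vanished on a subarc. Removing a small open piece of that subarc leaves two trees. Each contains a critical weight, so one of them contains exactly one or two. Then $f$ returns to itself along a simple loop around that tree within $\operatorname{Re}u>1$. This half-plane corresponds to the disc $|\beta-1/2|<1/2$, so Lemma 5 is contradicted.

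Thus (b) applies. A real set has measure at most four times its capacity, so convergence in measure follows.

Finally, fix $\rho_1,\rho_2,\nu_1,\sigma$ and let $\nu_2\to0$. Then $\theta_1\to0$ and $\kappa_1\to\rho_1$. By (12), $\epsilon_\pm\le4\nu_1\nu_2/d^2\to0$. So (26) eventually holds, and

$$
\xi''\to\frac{\rho_1}{\rho_1+\sigma(1-\rho_1)}.
$$

This limit is below $\eta$ when $\sigma$ is large. ∎

### 5.3 The case of arbitrary rational functions

The last bound holds however the coefficients are chosen. In particular, it covers Padé approximants of every type, at one point or two.

**Theorem 5.** *Let $\mu_1^*\ge\mu_2^*$. Let $r$ be a quotient of polynomials of degree at most $n$, with $C^{-1}E_1\le|r|\le CE_1$ on $[0,1]$. Then*

$$
C\ \ge\ \min(\rho_1,1-\rho_1)\,\sqrt{\rho_2\,\nu_1/\nu_2}\;e^{-\pi\sqrt n}.
$$

*For fixed $\rho_1,\rho_2,C$ and $\nu_1/\nu_2\to\infty$, this requires $n\ge(1-o(1))\log^2(\nu_1/\nu_2)/(4\pi^2)$.*

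*Proof.* Regard $r$ and $E_1$ as functions of $t=\beta-\rho_1$. This preserves the degree bound. Let $0<t\le t_1:=\min(\rho_1,1-\rho_1)$.

By (4) with the classes interchanged, and by (5), we have $E_1(t)\le m_1\le\rho_1/t$. At the point $-t$, equation (4) gives $m_2\le\rho_2/(1-\rho+t)$. Then (3) and (5) give $E_1(-t)\ge\rho\rho_2(\nu_1/\nu_2)t$. Consequently

$$
\left|\frac{r(-t)}{r(t)}\right|\ge\frac{t^2}{t_0^2},\qquad t_0:=C\sqrt{\frac{\nu_2}{\rho_2\nu_1}} .
$$

If $t_0\ge t_1$, there is nothing to prove. Otherwise we argue as Newman [16]. For every complex $\zeta$,

$$
\int_0^\infty\left|\log\Big|\frac{t+\zeta}{t-\zeta}\Big|\right|\frac{dt}{t}\le\int_0^\infty\log\frac{t+1}{|t-1|}\,\frac{dt}t=\frac{\pi^2}2 .
$$

The function $r$ has at most $2n$ finite zeros and poles in total. Hence

$$
\log^2(t_1/t_0)\le\int_{t_0}^{t_1}\log\left|\frac{r(-t)}{r(t)}\right|\frac{dt}t\le\pi^2n .
$$

So $t_0\ge t_1e^{-\pi\sqrt n}$, which is the claim. ∎

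## 6 Numerical illustration

All values below are evaluations of the closed formulas.

### 6.1 The case of divergence

The example in [1, Section 8.1] has $\lambda_1=1$, $\lambda_2=2.2$, $\mu_1^*=8$, $\mu_2^*=10$ and $\mu=5$. Here $\theta_1\approx0.51701$, $\kappa_1\approx0.32740$ and $\epsilon_+\approx0.005748$. Thus

$$
\xi_+\approx0.3634+0.0751i,\qquad |\xi_-|\approx6.6 .
$$

The radii are $R_0\approx0.371$ and $R_1\approx0.641$. Moreover, $R\approx0.23786<1/4$.

In [1] the approximant $[2M-1/2]$, with numerator degree $2M-1$ and denominator degree $2$, is found to be accurate for $M=4$. By Theorem 3 this accuracy cannot persist. The sequence is unbounded on every subinterval of $[0.4,0.6]$, and its supremum on $[0,1]$ exceeds $1.05^M$ for all large $M$. The same holds for any other fixed denominator degree.

### 6.2 The case of a wrong limit

Take $\lambda_1=49$, $\lambda_2=1$, $\mu=104$, $\mu_1^*=1250$ and $\mu_2^*=2$. Then

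$$
\nu_1=100,\quad\nu_2=4,\quad\sigma=25,\quad\rho=0.74,\quad\theta_1=2,\quad\theta_2=52,\quad\kappa_1=\kappa_2=\tfrac12 .
$$

We find $\epsilon_+=1/288$ and $\epsilon_-=1/8$, so (26) holds, and

$$
\beta_+=\tfrac12+\tfrac{17}{288}i,\qquad \beta_-=\tfrac12+\tfrac38i,\qquad \xi''=\tfrac18 .
$$

On $(1/8,1]$, the diagonal approximants at $0$ converge in measure to $\widetilde E_2$ instead of $E_2$. The true mean at $\xi=1$ is $E_2(1)\approx0.980$. The limit function is negative there, with $\widetilde E_2(1)\approx-0.52$.

## 7 Conclusion

For the Markovian two-class system with weighted fair orbit queues, the range of the PSA for the means is given by the explicit critical weights (10). The same points show when two-point approximants need a denominator of linear degree, and they identify systems in which diagonal approximants at one point select the wrong branch. Agreement between successive approximants is therefore no guarantee of accuracy.

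Two questions remain open here. We have not decided whether diagonal *two-point* Padé approximants converge for each fixed system; Theorem 5 shows only that no single order serves all systems. We have also not found the exact radii for batch arrivals or general service times, where the kernel need not separate as in (6).

## Appendix A. On the analyticity of $m_k(\beta)$ near $[0,1]$

This is a standard perturbation argument. Fix $0<\tau<\theta_1$. Put $x=\nu_1/(\nu_1-\tau)$, $y=\nu_2/(\nu_2-\tau)$ and $V(i,j)=x^iy^j$. For every $\beta\in[0,1]$ and at every non-zero state, the generator of the GPS queue multiplies $V$ by $\tau(\rho_1x+\rho_2y-1)<0$. So the chain is positive recurrent, and $V$ has a finite stationary mean.

Uniformize at rate $\lambda+\nu_1+\nu_2$, and let $K_\beta$ be the transition matrix restricted to the non-zero states. In the norm $\sup|f|/V$, it is a bounded operator that is affine in $\beta$. Its norm is less than one for $\beta\in[0,1]$. Hence $(I-K_\beta)^{-1}$ is holomorphic in a complex neighbourhood of $[0,1]$.

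Let $p_0$ be the row of transition probabilities from the origin to the non-zero states; it does not depend on $\beta$. Let $f_1(i,j)=i$ and $f_2(i,j)=j$. Since $\pi_{00}=1-\rho$,

$$
m_k(\beta)=(1-\rho)\,p_0(I-K_\beta)^{-1}f_k ,
$$

and this is holomorphic in the same neighbourhood.

## References

[1] I. Dimitriou, On the power series approximations of a structured batch arrival two-class retrial system with weighted fair orbit queues, arXiv:1806.02033 (2018).

[2] I. Dimitriou, A two-class retrial system with coupled orbit queues, *Probab. Engrg. Inform. Sci.* 31 (2017), 139–179.

[3] I. Dimitriou, Stationary analysis of certain Markov-modulated reflected random walks in the quarter plane, arXiv:2001.08959 (2020).

[4] J. Walraevens, J. S. H. van Leeuwaarden, O. J. Boxma, Power series approximations for two-class generalized processor sharing systems, *Queueing Syst.* 66 (2010), 107–130.

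[5] G. Fayolle, R. Iasnogorodski, Two coupled processors: the reduction to a Riemann–Hilbert problem, *Z. Wahrsch. Verw. Gebiete* 47 (1979), 325–351.

[6] J. W. Cohen, O. J. Boxma, *Boundary Value Problems in Queueing System Analysis*, North-Holland, 1983.

[7] F. Guillemin, D. Pinchon, Analysis of generalized processor-sharing systems with two classes of customers and exponential services, *J. Appl. Probab.* 41 (2004), 832–858.

[8] V. I. Arnold, S. M. Gusein-Zade, A. N. Varchenko, *Singularities of Differentiable Maps*, Vol. II, Birkhäuser, 1988.

[9] P. Flajolet, A. Odlyzko, Singularity analysis of generating functions, *SIAM J. Discrete Math.* 3 (1990), 216–240.

[10] A. A. Gonchar, Poles of rows of the Padé table and meromorphic continuation of functions, *Math. USSR-Sb.* 43 (1982), 527–546.

[11] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*, Amer. Math. Soc., 1935.

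[12] H. Stahl, The convergence of Padé approximants to functions with branch points, *J. Approx. Theory* 91 (1997), 139–204.

[13] A. A. Gonchar, E. A. Rakhmanov, Equilibrium distributions and degree of rational approximation of analytic functions, *Math. USSR-Sb.* 62 (1989), 305–348.

[14] G. V. Kuz'mina, Moduli of families of curves and quadratic differentials, *Proc. Steklov Inst. Math.* 139 (1982).

[15] A. Komlov, Existence of a "maximal" domain of meromorphy for an analytic function outside a polar compact set, arXiv:2608.26497 (2026).

[16] D. J. Newman, Rational approximation to $|x|$, *Michigan Math. J.* 11 (1964), 11–14.
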